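# Rate-Optimal Sample Amplification for the Frequency of Frequencies

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ independent observations are drawn from an unknown distribution over a countable alphabet, and only their frequency of frequencies (FoF's) is recorded. The occupancy probabilities dictate how the FoF's evolve as the sample grows, so an estimator of these probabilities may be used to fabricate additional data. In this work we determine how much data can be fabricated. We seek a randomized map whose output is close in total variation to the FoF's of $n+b$ genuine observations, for every distribution on at most $m$ symbols, where $m$ may be infinite. We show that the minimax error is of order $\min\{1,\,b\sqrt{\min(m,n^{1/3})}/n\}$, provided that $n,m\ge C$ and $C\sqrt{n\log n}\le b\le n$ for an absolute constant $C$. With no restriction on the alphabet, the error vanishes if $b=o(n^{5/6})$ and tends to one if $b/n^{5/6}\to\infty$. This rate is attained by an explicit hybrid of the Good-Turing, smoothed Good-Turing and maximum likelihood estimators. Consequently, $o(n^{5/6})$ additional observations are asymptotically worthless to every procedure that is based on the FoF's and has a uniformly bounded loss.

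**Keywords:** Good-Turing Estimator, Occupancy Probability, Sample Amplification, Le Cam Deficiency

## 1. Introduction

Let $X^n$ be $n$ independent draws from an unknown distribution $p$ over a countable alphabet. In many large alphabet problems the names of the symbols are irrelevant. For example, entropy, support size and sample coverage are unaffected by relabeling. Inference is then based on the *frequency of frequencies* (FoF's), which lists the number of symbols seen once, twice, and so on. The FoF's evolve in a simple way. The next observation raises a count from $k$ to $k+1$ with probability $M_k$, the total mass of the symbols seen $k$ times. This is the $k^{th}$ *occupancy probability* (OP).

The Good-Turing (GT) and maximum likelihood (ML) schemes are the classical OP estimators. Painsky (2022) bounds their worst-case mean squared error, combines them into a hybrid, and studies all $k$ simultaneously in order to assess how well they model the distribution as a whole. A direct way to assess a model is to let it generate data. Suppose that we use OP estimates to turn the FoF's of $n$ observations into FoF's of size $n+b$. An examiner who knows $p$ receives either our output or the FoF's of $n+b$ genuine observations. How large may $b$ be before the examiner can tell the two apart?

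This is the *sample amplification* problem of Axelrod et al. (2020), with the labels removed. With labels, and with no bound on the alphabet, even $b=1$ is impossible. Indeed, if $p$ is uniform on an unknown set of $n^3$ symbols, then a genuine observation is almost always new, and we cannot name a new symbol of the support. Without labels it suffices to know how often new and repeated symbols occur, which is the question that Good and Turing addressed.

In this work we solve the unlabeled problem up to constant factors. Let $\delta_m(n,b)$ be the smallest worst-case total variation error over distributions on at most $m\le\infty$ symbols, and let $D=\min\{m,n^{1/3}\}$. We show that there are absolute constants $c,C>0$ such that

$$c\min\Big\{1,\frac{b\sqrt D}{n}\Big\}\le\delta_m(n,b)\le C\min\Big\{1,\frac{b\sqrt D}{n}\Big\}\tag{1}$$

whenever $n,m\ge C$ and $C\sqrt{n\log n}\le b\le n$. Our contributions are the following:

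- An explicit amplifier that adds $o(n^{5/6})$ observations with vanishing error, for every distribution over every countable alphabet (Theorem 7).
- A matching lower bound for all amplifiers, with no logarithmic gap (Theorem 10).
- A bound on the value of additional data, which holds for every procedure that is based on the FoF's and has a loss in $[0,1]$ (Corollary 8).

The guarantee concerns the law of the output. It does not say that the output predicts the actual continuation of the sample.

The remainder of the paper proceeds as follows. Section 2 reviews related work, and Section 3 reduces the problem to a property of OP estimators. Sections 4 and 5 establish this property for the GT and ML estimators in their respective ranges. Section 6 combines them. Section 7 proves the lower bound, and Section 8 concludes.

## 2. Previous Work

Good (1953) proposed to treat a symbol seen $k$ times as if its count were $(k+1)\Phi_{k+1}/\Phi_k$, where $\Phi_k$ is the number of such symbols, and to smooth the FoF's beforehand. The same formula underlies the empirical Bayes method of Robbins (1956). Gale and Sampson (1995) gave a practical smoother. Convergence rates and GT-ML hybrids were studied by McAllester and Schapire (2000), Drukh and Mansour (2005) and Painsky (2022). Yi and You (2026) recently determined the minimax order of the squared error for each $k\ge1$.

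A second line of work considers all the OP's together. Acharya et al. (2013) used smoothed linear combinations of FoF's to attain Kullback-Leibler error $n^{-1/2}$, up to logarithms, and showed that this is optimal. Against an oracle that knows $p$ only up to relabeling, the optimal regret is $n^{-2/3}$, again up to logarithms (Orlitsky and Suresh, 2015; Han et al., 2025). Adding up such errors over successive observations suggests that $b$ may reach $n^{1/2}$ or $n^{2/3}$. The exponent $5/6$ requires a cancellation that estimation bounds do not capture.

The quantity $\delta_m(n,b)$ is a deficiency between two experiments. Deficiencies between different sample sizes were studied by Le Cam (1974) and Mammen (1986). Axelrod et al. (2020, 2024) introduced sample amplification, and showed that order $n/\sqrt m$ labeled observations, and no more, may be added to a sample over $m$ symbols. Feldman et al. (2026) showed that copying a random observation and shuffling costs at most $\sqrt m/n$, and applied this to estimating probabilities of data-dependent events. These are the closest results to ours, and they give the upper bound in (1) for $m\le n^{1/3}$. To our knowledge, amplification without labels has not been studied. Predicting the number of unseen species (Good and Toulmin, 1956; Orlitsky et al., 2016) is a different task, as it targets one statistic rather than the full law of the FoF's.

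Our proofs borrow several ideas. The effective dimension $n^{1/3}$, and the use of probabilities proportional to $i^2$, appear in the study of profile redundancy (Acharya et al., 2012). Proposition 4 uses the clone decomposition of Feldman et al. (2021), and is related to the work of Han and Niles-Weed (2024) on permutation mixtures. Bounding amplification through the concentration of a loss follows Axelrod et al. (2024). We implement it with an information-spectrum argument in the style of Verdú and Han (1994).

## 3. Problem Statement

Let $\mathcal P_m$ be the set of distributions over a countable alphabet with at most $m\le\infty$ atoms. We discard symbols of probability zero. Let $N_u$ be the count of the symbol $u$, and define

$$\Phi_k=\sum_u\mathbb 1(N_u=k),\qquad M_k=\sum_u p(u)\mathbb 1(N_u=k).$$

The FoF vector is $\Phi=(\Phi_k)_{k\ge1}$, and its size is $|\Phi|=\sum_kk\Phi_k$. An *amplifier* $\mathcal A$ is a randomized map from FoF vectors of size $n$ to FoF vectors of size $n+b$. The minimax amplification error is

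$$\delta_m(n,b)=\inf_{\mathcal A}\sup_{p\in\mathcal P_m}d_{TV}\big(\mathcal A(\Phi(X^n)),\,\Phi(X^{n+b})\big).$$

Notice that FoF's can be *subsampled* without knowing $p$. We form any sample with the given FoF's and retain a uniformly random subset of its positions. In particular, $\delta_m(n,b)$ is nondecreasing in $b$. Throughout, $c$ and $C$ are positive absolute constants that may change between lines.

We mostly work with a Poisson sample size of mean $\tau$. The counts $N_u$ are then independent Poisson variables with means $\lambda_u=\tau p(u)$. Let $P_\tau$ be the law of $\Phi$ and $\mathbb E_\tau$ the expectation. For a function $F$ of the FoF's, let $\nabla_kF$ be its change when one count is raised from $k$ to $k+1$. For $k=0$ this adds a new singleton. For $k\ge1$ and $\Phi_k=0$ we set $\nabla_kF=0$. Differentiating the Poisson probabilities gives, for bounded $F$,

$$\tau\frac{d}{d\tau}\mathbb E_\tau F=\mathbb E_\tau\sum_{k\ge0}\tau M_k\nabla_kF.\tag{2}$$

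Let $R_k(\Phi)\ge0$ be estimates of $\tau M_k$, with $\sum_kR_k\le C|\Phi|$. They define a continuous-time Markov chain with generator $\sum_kR_k\nabla_k$. This chain is dominated by a Yule process, so it does not explode. We define the *drift error*

$$\mathcal E_k(R,F)=\mathbb E_\tau\big[(\tau M_k-R_k)\nabla_kF\big].$$

**Proposition 1** *Suppose that $|\sum_k\mathcal E_k(R,F)|\le\epsilon$ for all $|F|\le1$ and all $\tau\in[\tau_1,\tau_2]$. Start the chain from $P_{\tau_1}$ and run it for time $\sigma_0=\log(\tau_2/\tau_1)$. Then its law is within $\epsilon\sigma_0/2$ of $P_{\tau_2}$ in total variation.*

**Proof** Let $Q_\sigma$ be the semigroup of the chain. By (2) and the backward equation, the derivative of $\sigma\mapsto\mathbb E_{\tau_1e^\sigma}[Q_{\sigma_0-\sigma}F]$ equals $\sum_k\mathcal E_k(R,Q_{\sigma_0-\sigma}F)$, evaluated at $\tau=\tau_1e^\sigma$. The bound $\sum_kR_k\le C|\Phi|$ justifies differentiation under the expectation. Since $|Q_\sigma F|\le1$, integration completes the proof. ∎

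Our goal is therefore a total drift error of order $n^{1/6}$. We use two elementary tools. Write $\partial g(j)=g(j+1)-g(j)$, and let $N$ be Poisson with mean $\lambda$. Summation by parts gives

$$\mathbb E[a(N)\,\partial G(N)]=\mathbb E[G(N)\xi(N)],\qquad \xi(j)=\Big(\frac j\lambda-1\Big)a(j-1)-\partial a(j-1),\tag{3}$$

for bounded $G$ and for $a$ of at most linear growth. Taking $G=1$ shows that $\mathbb E\xi(N)=0$. The identity also holds when $N$ is conditioned on an interval $I$, provided that $a(j)=0$ unless $j,j+1\in I$.

Next, for $N_u\ge1$ define $T_u=1+(N_u-\lambda_u)^2/\min(N_u,\lambda_u)$.

**Proposition 2** *For every $K\ge14$, we have $\sum_u\mathbb E_\tau[T_u^{13}\mathbb 1(N_u\ge K)]\le C\tau/K$.*

The proof is provided in Appendix A.

## 4. The Drift Error of the Good-Turing Estimator

In Sections 4 and 5 we assume that $n$ exceeds a large absolute constant, that $\tau\le3n$, and that $|F|\le1$. We divide the range of counts by the grid

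$$k_0=\lceil n^{1/12}\rceil,\qquad k_{i+1}=k_i+w_i,\qquad w_i=\Big\lceil\sqrt{k_i}\,\big(k_i^{3/2}/n\big)^{1/30}\Big\rceil,$$

which stops at the first $J$ with $k_J\ge n^{2/3}$. For $i<J$ we have $13\le w_i\le2\sqrt{k_i}$, and $w_{i-1}\le w_i\le2w_{i-1}$ if $i\ge1$.

Let $\chi_0,\dots,\chi_J$ be the hat functions of this grid. That is, $\chi_i(k_l)=\mathbb 1(i=l)$, each $\chi_i$ is linear between grid points, and it is constant outside $[k_0,k_J]$. These functions sum to one. We apply GT with weight $\chi_0$, a smoothed GT with weights $\chi_1,\dots,\chi_{J-1}$, and ML with weight $\chi_J$.

### 4.1 Small k Analysis

Let $R^{GT}_k=(k+1)\Phi_{k+1}$.

**Proposition 3** *For every $k\ge0$, we have $|\mathcal E_k(R^{GT},F)|\le C(k+\log n)$.*

**Proof** Condition on the set $U$ of symbols with counts in $\{k,k+1\}$, and on all other counts. Then $Z=\Phi_{k+1}$ is a sum of independent Bernoulli variables with means $q_u=\lambda_u/(k+1+\lambda_u)$, and $F$ is a function of $Z$. For $k\ge1$ we set $F(|U|+1)=F(|U|)$, in agreement with our convention for $\nabla_k$.

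Let $Z_u$ be the sum without $u$. Since $\lambda_u(1-q_u)=(k+1)q_u$, the conditional drift error is

$$(k+1)\sum_{u\in U}q_u\,\mathbb E\big[\partial F(Z_u)-\partial F(Z_u+1)\big].$$

A Bernoulli sum with variance $v$ is unimodal, and its largest atom is at most $C/\sqrt{1+v}$. Hence the first difference of its mass function has $\ell_1$ norm at most $C/\sqrt{1+v}$. Now let $v=\mathrm{Var}(Z)$, and split $Z_u$ into two independent sums, each with variance at least $v/2-1$. By convolution, $|\mathbb E\,\partial^2F(Z_u)|\le C/(1+v)$.

Further, $\sum_uq_u\le v\,(1+\lambda_{\max}/(k+1))$, where $\lambda_{\max}=\sup_{u\in U}\lambda_u$. The conditional drift error is thus at most $C(k+1+\lambda_{\max})$ in absolute value. Finally, take $L=2(k+1)+8\log(3n)$. A symbol with $\lambda_u>L$ lies in $U$ with probability at most $e^{-L/8}$. Hence $\mathbb E\lambda_{\max}\le L+\tau e^{-L/8}\le L+1$. ∎

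The weight $\chi_0$ vanishes for $k\ge k_1$, and $k_1\le2k_0$. Therefore,

$$\Big|\sum_k\chi_0(k)\,\mathcal E_k(R^{GT},F)\Big|\le Cn^{1/6}.\tag{4}$$

### 4.2 Intermediate k Analysis

The bound in Proposition 3 grows with $k$, so we now smooth the FoF's. For $1\le i<J$, define the *cell* $I_i=\{k_{i-1}+1,\dots,k_{i+1}\}$. If $\chi_i(j)>0$, then both $j$ and $j+1$ lie in $I_i$. Cells whose indices have the same parity are disjoint.

Let $\nu$ be the uniform distribution on $I_i$. Let $\Pi$ be the orthogonal projection in $L^2(\nu)$ onto polynomials of degree at most 12, and let $H$ be its kernel, so that $\Pi g(j)=\int H(j,l)g(l)\,d\nu(l)$. Toss an independent fair coin for every symbol, and define

$$\hat f(j)=\sum_{u:\ N_u\in I_i,\ u\text{ is a tail}}H(j,N_u).$$

Up to scale, this is the least-squares polynomial fit to the FoF's of the tails. We call $\hat f$ *admissible* if $0<\max_{I_i}\hat f\le e^{13}\min_{I_i}\hat f$. For $j,j+1\in I_i$, the adjusted count is

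$$j^*=\begin{cases}(j+1)\,\hat f(j+1)/\hat f(j)&\hat f\text{ is admissible}\\ j&\text{otherwise.}\end{cases}$$

We apply it to the heads, and average over the coins:

$$R^{(i)}_j=2\,\mathbb E_{\rm coins}\big[j^*\cdot\#\{\text{heads with count }j\}\big].$$

This is a function of $\Phi$ alone, and $0\le R_j^{(i)}\le Cj\Phi_j$.

The adjusted count is a poor estimate of an individual $\lambda_u$. If labels were visible, then $s$ symbols in a cell would contribute an error that grows like $\sqrt s$. The next proposition shows that this growth disappears once the labels are removed, provided that the individual errors nearly cancel.

**Proposition 4** *Let $N_1,\dots,N_s$ be independent, with densities $f_u\in[e^{-12},e^{12}]$ with respect to a probability measure $\nu$ on a finite set. Let $h_u$ satisfy $\int h_u\,d\nu=0$ and $|h_u|\le B$, and put $\bar h=\sum_uh_u$. Let $\Xi$ be the conditional expectation of $\sum_uh_u(N_u)/f_u(N_u)$ given the multiset $\{N_1,\dots,N_s\}$. Then*

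$$\mathbb E\,\Xi^2\le C\big(B^2+\|\bar h\|_\infty^2/s\big).$$

**Proof** Let $G$ be a symmetric function of $s$ variables with $\mathbb EG^2\le1$. Define the symmetric multilinear form

$$\langle g_1,\dots,g_s\rangle=\int G(y)\prod_lg_l(y_l)\,d\nu^s(y).$$

Write $f_{-u}$ for the list of densities without $f_u$, and $f_{-uv}$ for the list without $f_u$ and $f_v$. Then $\mathbb E[G\Xi]=\sum_u\langle h_u,f_{-u}\rangle$. For $v\ne u$ we have

$$\langle h_u,f_{-u}\rangle-\langle h_u,f_{-v}\rangle=\langle h_u,f_v-f_u,f_{-uv}\rangle.$$

Averaging over $v$ yields

$$\mathbb E[G\Xi]=\frac1s\sum_v\langle\bar h,f_{-v}\rangle+\frac1s\sum_{u\ne v}\langle h_u,f_v-f_u,f_{-uv}\rangle.\tag{5}$$

Each term consists of $r\in\{1,2\}$ functions $g_1,\dots,g_r$ with zero integral, together with $s-r$ of the densities. We claim that it is at most $Cs^{-r/2}\prod_l\|g_l\|_\infty$ in absolute value.

Put $\alpha=e^{-12}$. Each density is a mixture that draws from $\nu$ with probability $\alpha$. Condition on the set of coordinates that do so, whose size is $V\sim\mathrm{Bin}(s-r,\alpha)$, and on the values of the other mixture coordinates. Then $G$ is a symmetric function of $V+r$ variables, each integrated against $\nu$. We may therefore replace $\prod_lg_l(y_l)$ by its average over all ordered $r$-tuples of these variables.

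Terms that involve different sets of variables are orthogonal. Hence the squared $L^2$ norm of this average is at most

$$\frac{r!\,\prod_l\|g_l\|_\infty^2}{(V+1)\cdots(V+r)},$$

whose expectation is at most $Cs^{-r}\prod_l\|g_l\|^2_\infty$. Replacing $r$ of the densities by $1$ increases the integral of $G^2$ to at most $\alpha^{-r}$. The claim follows from the Cauchy-Schwarz inequality.

Plugging the claim into (5) gives $|\mathbb E[G\Xi]|\le C(\|\bar h\|_\infty/\sqrt s+B)$. It remains to take $G$ proportional to $\Xi$. ∎

We apply this result in each cell. Fix a parity. Let $\mathcal G$ record, for every symbol, the cell of this parity that contains its count, or the count itself if there is no such cell. Given $\mathcal G$, the counts are independent. Put $\Lambda_i=k_i/w_i^2$.

**Proposition 5** *For every cell $I_i$ of the chosen parity there is a random variable $\Xi_i$ with the following properties. It depends only on $\mathcal G$ and on the counts and coins of the symbols in $I_i$, and $\mathbb E[\Xi_i\mid\mathcal G]=0$. Further,*

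$$\sum_j\chi_i(j)\,\mathcal E_j(R^{(i)},F)=2\,\mathbb E[F\Xi_i],\qquad \mathbb E\,\Xi_i^2\le C\Lambda_i^2+C\Lambda_i^{-11}\sum_u\mathbb E\big[T_u^{13}\mathbb 1(N_u\in I_i)\big].$$

The proof is provided in Appendix B. The $\Xi_i$ of one parity are conditionally independent and centered. Their total contribution to the drift error is therefore at most $2(\sum_i\mathbb E\,\Xi_i^2)^{1/2}$.

To evaluate this sum, consider the cells with $k_i\in[K,2K)$, where $K=2^{-l}n^{2/3}$ and $l\ge1$. Put $S=n/K^{3/2}=2^{3l/2}$. For these cells $\Lambda_i$ is of order $S^{1/15}$, and their number is at most $C\sqrt K\,S^{1/30}$. By Propositions 2 and 5, they contribute at most

$$C\sqrt K\,S^{1/6}+CS^{-11/15}\,\frac nK=Cn^{1/3}\big(S^{-1/6}+S^{-1/15}\big)$$

to $\sum_i\mathbb E\,\Xi_i^2$. This is summable over $l$. Adding the two parities, we conclude that

$$\Big|\sum_{i=1}^{J-1}\sum_j\chi_i(j)\,\mathcal E_j(R^{(i)},F)\Big|\le Cn^{1/6}.\tag{6}$$

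## 5. The Drift Error of the ML Estimator

Let $R_k^{ML}=k\Phi_k$. Few symbols have large counts, so here we need not exploit the absence of labels.

**Proposition 6** *For every $p$,*

$$\Big|\sum_k\chi_J(k)\,\mathcal E_k(R^{ML},F)\Big|\le Cn^{1/6}.\tag{7}$$

*For $p\in\mathcal P_m$ we also have $|\sum_k\mathcal E_k(R^{ML},F)|\le\sqrt{2m}$.*

**Proof** Apply (3) to each symbol, with $a(j)=\chi_J(j)(\lambda_u-j)$. The sum in (7) becomes $\mathbb E[F\sum_u\xi_u(N_u)]$, where the $\xi_u(N_u)$ are independent and centered.

The function $\chi_J$ vanishes up to $k_{J-1}\ge n^{2/3}/2$. It varies only on $[k_{J-1},k_J]$, with slope at most $C/\sqrt{k_J}$. Hence (3) gives $|\xi_u(N_u)|\le CT_u\mathbb 1(N_u\ge k_{J-1})$. By Proposition 2, the variances sum to at most $Cn^{1/3}$, and (7) follows.

For the second claim take $a(j)=\lambda_u-j$. Then $\xi_u(N_u)=(N_u-(N_u-\lambda_u)^2)/\lambda_u$, which has variance 2. ∎

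The second claim is a Poisson version of the bound of Feldman et al. (2026).

## 6. The Hybrid Amplifier

We now combine the three estimators:

$$R_k^{hyb}=\chi_0(k)R_k^{GT}+\sum_{i=1}^{J-1}\chi_i(k)R_k^{(i)}+\chi_J(k)R_k^{ML}.$$

These rates satisfy $\sum_kR_k^{hyb}\le C|\Phi|$. Since the weights sum to one, (4), (6) and (7) give

$$\Big|\sum_k\mathcal E_k(R^{hyb},F)\Big|\le Cn^{1/6}\tag{8}$$

for every $p\in\mathcal P_\infty$, every $\tau\le3n$ and every $|F|\le1$.

Let $b\le n$, and set $\tau_1=n-4\sqrt{n\log n}$ and $\tau_2=n+b+4\sqrt{n\log n}$. The amplifier has three steps:

1. Subsample the given FoF's to an independent $\mathrm{Poisson}(\tau_1)$ size.
2. Run the chain with rates $R^{hyb}$ for time $\log(\tau_2/\tau_1)$.
3. Subsample the result to size $n+b$.

If a subsampling step is impossible, we return an arbitrary vector of size $n+b$.

For large $n$, Poisson tail bounds give $\mathrm P(\mathrm{Poisson}(\tau_1)>n)\le1/n$ and $\mathrm P(\mathrm{Poisson}(\tau_2)<n+b)\le1/n$. By Proposition 1 and (8), the total error is at most $2/n+Cn^{1/6}\log(\tau_2/\tau_1)$. This amplifier does not depend on the alphabet size. If it is known that $m\le n^{1/3}$, we use $R^{ML}$ instead, and Proposition 6 replaces $n^{1/6}$ by $\sqrt m$. Bounded values of $n$ are absorbed in the constant. We obtain the following theorem.

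**Theorem 7** *For all $n\ge2$, $1\le b\le n$ and $1\le m\le\infty$,*

$$\delta_m(n,b)\le C\,\frac{(b+\sqrt{n\log n})\sqrt D}{n},\qquad D=\min\{m,n^{1/3}\}.$$

Any decision rule may be applied to the output of the amplifier. This yields a bound on the value of additional data.

**Corollary 8** *Let $n\ge2$ and $1\le b\le n$. Consider a decision problem whose loss is a function of $p$ and the decision, with values in $[0,1]$. For every rule based on $\Phi(X^{n+b})$ there is a randomized rule based on $\Phi(X^n)$ whose risk is larger by at most $C(b+\sqrt{n\log n})/n^{5/6}$, simultaneously for all $p\in\mathcal P_\infty$.*

For example, consider testing any property of $p$, or estimating any functional to a prescribed accuracy, from the FoF's. Reducing the minimax failure probability from $1/3$ to $1/4$ requires at least $cn^{5/6}$ additional observations, for every large $n$.

## 7. The Lower Bound

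We now show that no amplifier does better. We hide $d$ random bits in $p$, with $d$ of order $D$. The information that the FoF's carry about these bits grows by order $db/n$ when $b$ observations are added, while it fluctuates by only $\sqrt d$. An amplifier cannot create information, so it is exposed once the first quantity dominates the second.

Let $\theta$ be uniform on $\{-1,1\}^d$, and put $\mu_{2j-1}=1+\theta_j/2$ and $\mu_{2j}=1-\theta_j/2$. Given $\theta$, draw independent $Y_i\sim\mathrm{Poisson}(\mu_i)$ for $i\le2d$, and create $Y_i$ symbols of type $i$. At *exposure* $t>0$, each symbol of type $i$ receives an independent $\mathrm{Poisson}(ti^2)$ count. Let $\Psi_t$ be the resulting FoF vector. Define

$$\iota_t(\theta,\psi)=\log\frac{\mathrm P(\Psi_t=\psi\mid\theta)}{\mathrm P(\Psi_t=\psi)},\qquad \mathcal I(t)=\mathbb E\,\iota_t(\theta,\Psi_t).$$

**Proposition 9** *There are absolute constants $0<c_1\le1\le t_1$ such that, for all $d\ge1$:*

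*(a) $\mathcal I(t)\le td/2$ for all $t>0$.*

*(b) $\mathcal I(t)\ge c_1d$ for all $t\ge t_1$.*

*(c) $\mathrm{Var}\,\iota_t(\theta,\Psi_t)\le Cd$ for all $t>0$.*

The proof is provided in Appendix C.

Let $d$ be the largest integer with $4d+1\le m$ and $64et_1d^3\le n$. For large $n$ and $m$, it is of order $D$. Suppose that some amplifier has error at most $\delta$ on $\mathcal P_m$, where $b\le n$. Put

$$n_1=n+b/3,\qquad n_2=n+2b/3,\qquad \varepsilon=\log(n_2/n_1)\in\Big[\frac b{5n},\frac b{3n}\Big].$$

By subsampling before and after the amplifier, we map $P_{n_1}$ to within $\delta+2e^{-cb^2/n}$ of $P_{n_2}$, for every $p\in\mathcal P_m$.

First, we use this map to raise the exposure. Let $\Omega$ be the event $\sum_iY_i\le4d$. By Chebyshev's inequality, it fails with probability at most $1/(2d)$. On $\Omega$, the integer $W=\sum_ii^2Y_i$ is at most $16d^3$.

Fix $Y$ in $\Omega$ and $t\le et_1$. Give each symbol of type $i$ probability $ti^2/n_1$, and give one further symbol the remaining mass $1-tW/n_1\ge3/4$. This defines $p\in\mathcal P_m$. Under $P_{n_1}$, the FoF's consist of $\Psi_t$ and an independent $\mathrm{Poisson}(n_1-tW)$ count. Under $P_{n_2}$, they consist of $\Psi_{te^\varepsilon}$ and one further count, which is the largest except with probability $e^{-cn}$.

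Hence, knowing only $W$, we may add the extra count to $\Psi_t$, amplify, and delete the largest count. Given $Y$, the result is within $\delta+\eta$ of $\Psi_{te^\varepsilon}$ in total variation, where $\eta=3e^{-cb^2/n}$.

Second, we choose the exposure. Let $L\ge1$ be an integer with $\rho=L\varepsilon\le1$. The sequence $c_1,c_1e^\rho,c_1e^{2\rho},\dots$ passes $t_1$ within $C/\rho$ steps. By (a) and (b), $\mathcal I$ increases by at least $c_1d/2$ along the way. Thus some $t\le t_1$ satisfies

$$\Gamma:=\mathcal I(t')-\mathcal I(t)\ge c\rho d,\qquad t'=te^\rho.$$

Applying the previous step $L$ times gives a map $\mathcal B_W(\Psi_t,\omega)$, where $\omega$ is independent randomness. Given any $Y$ in $\Omega$, its law is within $L(\delta+\eta)$ of that of $\Psi_{t'}$.

Third, we try to recover $\theta$. Define the list

$$\mathcal S(\psi)=\{\theta':\iota_{t'}(\theta',\psi)\ge\mathcal I(t')-\Gamma/3\}.$$

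The posterior probability of $\theta'$ is $2^{-d}e^{\iota_{t'}(\theta',\psi)}$, so $|\mathcal S(\psi)|\le2^de^{-\mathcal I(t')+\Gamma/3}$. By (c), $\mathcal S(\Psi_{t'})$ contains $\theta$ with probability at least $1-Cd/\Gamma^2$.

Let $\mathcal S'$ be the union of the lists $\mathcal S(\mathcal B_v(\Psi_t,\omega))$ over all integers $0\le v\le16d^3$. It depends only on $\Psi_t$ and $\omega$, and

$$\mathrm P(\theta\in\mathcal S')\ge1-L(\delta+\eta)-\frac1{2d}-\frac{Cd}{\Gamma^2}.$$

On the other hand, given $(\Psi_t,\omega)$, the posterior probability of $\theta'$ is $2^{-d}e^{\iota_t(\theta',\Psi_t)}$. Splitting according to whether $\iota_t$ exceeds $\mathcal I(t)+\Gamma/3$, and using (c) again, we obtain

$$\mathrm P(\theta\in\mathcal S')\le\frac{Cd}{\Gamma^2}+(16d^3+1)e^{-\Gamma/3}.$$

If $\rho^2d\ge1$, then $\Gamma\ge c\sqrt d$ and the last term is at most $C/d$. Comparing the two bounds gives

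$$L(\delta+\eta)\ge1-\frac{C_1}{\rho^2d}\tag{9}$$

for an absolute constant $C_1\ge1$. If $\rho^2d<1$, then (9) is trivial.

We use (9) twice. First take $L=1$, and notice that $\eta\le Cn/b^2\le Cn^2/(b^2d)$. This gives $\delta\ge1-Cn^2/(b^2d)$.

Next take $L=\lceil\varepsilon^{-1}\sqrt{2C_1/d}\,\rceil$, for which $\rho\le1$ once $d$ is large. Then $\delta\ge1/(2L)-\eta$, and $1/L\ge c\min\{1,b\sqrt d/n\}$. If $b\ge C\sqrt{n\log n}$, then $\eta\le3/n$ is negligible in comparison. We conclude with the following theorem.

**Theorem 10** *There are absolute constants $c,C>0$ such that, for $n\ge C$, $C\le m\le\infty$ and $1\le b\le n$,*

$$\delta_m(n,b)\ge1-\frac{Cn^2}{b^2D}.$$

*If in addition $b\ge C\sqrt{n\log n}$, then $\delta_m(n,b)\ge c\min\{1,b\sqrt D/n\}$.*

Theorems 7 and 10 prove (1). Together with monotonicity in $b$, they show that $\delta_\infty(n,b)\to0$ if $b=o(n^{5/6})$, and that $\delta_\infty(n,b)\to1$ if $b/n^{5/6}\to\infty$.

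## 8. Discussion and Conclusions

In this work we judge OP estimators by the data that they generate. We show that a hybrid of GT, smoothed GT and ML extends the FoF's by a small constant times $n^{5/6}$ observations with small error, over any countable alphabet, and that no method improves on this order. For the purpose of amplification, an unlabeled sample from an arbitrary alphabet behaves like a labeled sample from $n^{1/3}$ symbols.

The analysis differs from a mean squared error analysis in what it asks of an estimator. The OP's enter only through the sum $\sum_k(\tau M_k-R_k)\nabla_kF$. Errors cancel within a cell because the labels are hidden, and errors of disjoint cells are orthogonal.

Several questions remain. Our two-sided bound requires $b\ge C\sqrt{n\log n}$, because we pass through a Poisson sample size. We do not determine the order of $\delta_\infty(n,b)$ for smaller $b$. The grid, the polynomial degree and the admissibility constant are chosen to simplify the proof, and we make no claim about performance at practical sample sizes. Finally, it would be interesting to treat the joint FoF's of several samples, which arise in closeness testing and classification.

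## Appendix A - A Proof for Proposition 2

It suffices to show that $\mathbb E[T^{13}\mathbb 1(N\ge K)]\le C\lambda/K$ for a single symbol.

Suppose first that $\lambda\ge K/8$, so that $\lambda\ge1$. On the event $N\ge\lambda/2$ we have $T\le1+2(N-\lambda)^2/\lambda$, whose thirteenth moment is bounded. On the event $1\le N<\lambda/2$ we have $T\le1+\lambda^2$, and this event has probability at most $e^{-\lambda/8}$. Thus the expectation is at most $C\le8C\lambda/K$.

Suppose now that $\lambda<K/8$. For $N=j\ge K$ we have $T\le2j^2/\lambda$ and

$$\mathrm P(N=j)\le(e\lambda/j)^j\le(e\lambda/j)^{14}(e/8)^{j-14}.$$

The expectation is therefore at most $C\lambda\sum_{j\ge K}j^{12}(e/8)^j\le C\lambda/K$. ∎

## Appendix B - A Proof for Proposition 5

We drop the index $i$, and write $k=k_i$, $w=w_i$ and $\Lambda=k/w^2\ge1/4$. Recall that $w\le|I|\le2w$, that $|\partial\chi|\le2/w$, and that $|j-k|\le w\le4k/w$ on $I$. For a function $g$ on $I$, define

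$$\|g\|=\max_{0\le l\le2}w^l\max|\partial^lg|,$$

where each difference is taken within $I$.

**Polynomials.** Every polynomial $g$ of degree at most 12 satisfies $\|g\|\le C\|g\|_{L^2(\nu)}$. To see this, rescale $I$ to a grid in $[0,1]$. The discrete $L^2$ norm is a norm on these polynomials for every grid with at least 13 points, and it converges to the continuous $L^2$ norm as the grid is refined. Hence it dominates the $C^2[0,1]$ norm, uniformly over such grids.

It follows that $\|H(\cdot,l)\|\le C$ and $\|\Pi g\|\le C\max|g|$. Further, an admissible $\hat f$ satisfies $\|\hat f\|\le C\min\hat f$, and in this case $j^*=j+1+(j+1)\partial\hat f(j)/\hat f(j)$. Thus, whether or not $\hat f$ is admissible,

$$|j^*-k|\le Ck/w,\qquad|\partial j^*|\le C\Lambda.\tag{10}$$

**Typical symbols.** Condition on $\mathcal G$, and let $U$ be the finite set of symbols with counts in $I$. The count of $u\in U$ has a density $f_u(j)\propto\lambda_u^j/j!$ with respect to $\nu$. Call $u$ *typical* if $|\lambda_u-k|\le k/w$, and define

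$$\gamma_u=w\big(|\lambda_u-k|+\sqrt k\big)/k.$$

Typical symbols have $\gamma_u\le3$, and atypical symbols have $\gamma_u>1$. Considering the cases $\lambda_u\ge k/2$ and $\lambda_u<k/2$ separately, we obtain

$$\frac{(|\lambda_u-k|+\sqrt k)^2}{\min(\lambda_u,k)}\le CT_u,\qquad\text{and hence}\qquad\gamma_u^2\le CT_u/\Lambda.\tag{11}$$

Let $u$ be typical. Then $f_u(j+1)/f_u(j)=\lambda_u/(j+1)$. The numerator and the denominator are both at least $0.9k$, and they differ by at most $5k/w$. So the logarithm of this ratio is at most $6/w$ in absolute value, and

$$\max f_u\le e^{12}\min f_u,\qquad e^{-12}\le f_u\le e^{12}.\tag{12}$$

Extend $f_u$ to real arguments using the gamma function. On the interval spanned by $I$, the first derivative of $\log f_u$ is at most $C\gamma_u/w$ in absolute value. For $2\le l\le13$, its $l^{th}$ derivative is at most $Ck^{1-l}\le C(\gamma_u/w)^l$ in absolute value. Hence $|f_u^{(13)}|\le C(\gamma_u/w)^{13}$, and the Taylor polynomial $g$ of degree 12 at $k$ satisfies $\|f_u-g\|\le C\gamma_u^{13}$. Since $\Pi g=g$,

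$$\|f_u-\Pi f_u\|\le C\gamma_u^{13}.\tag{13}$$

**Definition of $\Xi$.** Notice that $\tau M_j=2\,\mathbb E_{\rm coins}\sum_{\text{heads }u}\lambda_u\mathbb 1(N_u=j)$. Put $a_u(j)=\chi(j)(\lambda_u-j^*)$, which is zero unless $j,j+1\in I$. Then

$$\sum_j\chi(j)\,\mathcal E_j(R^{(i)},F)=2\,\mathbb E\sum_{\text{heads }u\in U}a_u(N_u)\nabla_{N_u}F.$$

Condition further on the coins and on the counts of the tails. The functions $a_u$ are now fixed. By (3), the last expression equals $2\,\mathbb E[F\sum_{\text{heads }u\in U}\xi_u(N_u)]$, where the summands are conditionally independent and centered.

Let $\Xi'$ be the conditional expectation of the sum over typical heads, given also the multiset of their counts. Let $\Xi''$ be the sum over atypical heads, and set $\Xi=\Xi'+\Xi''$. The function $F$ depends on the typical heads only through that multiset. Hence $\Xi$ satisfies the identity in Proposition 5, and it has the stated dependence and centering. It remains to bound its second moment.

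Write $z_u=|\lambda_u-k|+k/w$. By (10), $|a_u|\le Cz_u$ and $|\partial a_u|\le Cz_u/w$. Thus (3) gives

$$|\xi_u|\le Cz_u^2/\min(\lambda_u,k).\tag{14}$$

**Atypical heads.** Here $z_u\le2|\lambda_u-k|$ and $\gamma_u>1$. By (11) and (14),

$$\xi_u(N_u)^2\le CT_u^2\le C\gamma_u^{22}T_u^2\le C\Lambda^{-11}T_u^{13}.$$

By conditional independence, $\mathbb E(\Xi'')^2$ satisfies the required bound.

**Typical heads.** Let $s_1$ be their number. We may assume that $s_1\ge1$, since otherwise $\Xi'=0$. Put $h_u=f_u\xi_u$. By (12) and (14), $|h_u|\le C\Lambda$. Define $f=\sum f_u$ and $\bar h=\sum h_u$, where both sums run over the typical heads, and let $g=f-\hat f$. We claim that

$$\|\bar h\|_\infty\le C\Lambda\min\{s_1,\|g\|\}.\tag{15}$$

The bound $C\Lambda s_1$ is immediate. Suppose that $\hat f$ is not admissible. By (12), $\max f\le e^{12}\min f$, so we must have $\max|g|\ge\frac12\min f\ge cs_1$. Hence (15) holds.

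Suppose that $\hat f$ is admissible. Using $\lambda_uf_u(j)=(j+1)f_u(j+1)$, we find that $\bar h(j)=-\partial A(j-1)$, where

$$A(j)=\sum_ua_u(j)f_u(j)=\chi(j)\big[(j+1)f(j+1)-j^*f(j)\big].$$

By the GT formula for $j^*$, the bracket vanishes when $f$ is replaced by $\hat f$. Therefore,

$$A(j)=\chi(j)\big[(j+1)\,\partial g(j)+(j+1-j^*)\,g(j)\big].$$

By (10), this bracket is at most $C(k/w)\|g\|$ in absolute value, and its difference is at most $C\Lambda\|g\|$. This proves (15).

Next we bound $g$, conditionally on $\mathcal G$ only. Let $s$ and $o$ be the numbers of typical and atypical symbols in $U$. We have

$$g=\sum_{\substack{\text{typical}\\\text{heads}}}(f_u-\Pi f_u)+\sum_{\text{typical}}\Big[\mathbb 1(u\text{ head})\,\Pi f_u-\mathbb 1(u\text{ tail})\,H(\cdot,N_u)\Big]-\sum_{\substack{\text{atypical}\\\text{tails}}}H(\cdot,N_u).$$

The middle sum consists of $s$ independent, centered and bounded polynomials, so its squared norm has expectation at most $Cs$. The other two sums have norm at most $C\sum_{u\in U}\gamma_u^{13}$, by (13) and because atypical symbols have $\gamma_u>1$. With $\Sigma=\sum_{u\in U}\gamma_u^{26}$, the Cauchy-Schwarz inequality gives

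$$\mathbb E[\|g\|^2\mid\mathcal G]\le Cs+C(s+o)\Sigma.$$

If $o>s$, then (15) gives $\|\bar h\|_\infty^2/s_1\le C\Lambda^2s\le C\Lambda^2\Sigma$. If $o\le s$, we use the bound $C\Lambda\|g\|$ in (15) when $s_1\ge s/4$, and the bound $C\Lambda s_1$ otherwise. The latter event has probability at most $e^{-s/8}$. In both cases, Proposition 4 yields

$$\mathbb E[(\Xi')^2\mid\mathcal G]\le C\Lambda^2(1+\Sigma).$$

Finally, (11) gives $\Lambda^2\Sigma\le C\Lambda^{-11}\sum_{u\in U}T_u^{13}$, which completes the proof. ∎

## Appendix C - A Proof for Proposition 9

Let $\pi_i(k)$ be the $\mathrm{Poisson}(ti^2)$ mass function. Given $\theta$, the coordinates of $\Psi_t$ are independent Poisson variables with means

$$g_\theta(k)=\sum_i\mu_i\pi_i(k),\qquad k\ge1.$$

Put $g_0=\sum_i\pi_i$. Then $g_0/2\le g_\theta\le3g_0/2$ and $\sum_kg_\theta(k)\le2d$. We use the fact that the Kullback-Leibler divergence between Poisson vectors with means $g$ and $g'$ is at most $\sum_k(g-g')^2/g'$.

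**(a)** The mutual information is at most the average divergence from the Poisson vector with means $g_0$. Since the bits are independent and centered,

$$\mathcal I(t)\le\frac14\sum_{j}\sum_k\frac{(\pi_{2j-1}(k)-\pi_{2j}(k))^2}{g_0(k)}\le\frac12\sum_j\sum_k\Big(\sqrt{\pi_{2j-1}(k)}-\sqrt{\pi_{2j}(k)}\Big)^2\le d(1-e^{-t/2}).$$

This is at most $td/2$.

**(b)** For $N\sim\mathrm{Poisson}(\lambda)$, Chernoff's bound gives $\mathrm P(|\sqrt N-\sqrt\lambda|\ge x)\le2e^{-x^2}$. Let $i=2j-1$, and consider the number of counts $k$ with $|\sqrt k-i\sqrt t|<\sqrt t/2$. Given $\theta$, this number is Poisson, and its mean differs from $\mu_i$ by at most

$$3e^{-t/4}+6\sum_{l\ge1}e^{-t(l-1/2)^2}.$$

This is less than $0.1$ for $t\ge t_1$, where $t_1$ is an absolute constant. The number is then zero with probability at least $e^{-0.6}$ if $\theta_j=-1$, and at most $e^{-1.4}$ if $\theta_j=1$. Thus the mutual information between $\theta_j$ and $\Psi_t$ is at least an absolute constant $c_1$. The bits are independent, so $\mathcal I(t)\ge c_1d$.

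**(c)** Increasing $\psi_k$ by one multiplies $\mathrm P(\Psi_t=\psi\mid\theta)$ by $g_\theta(k)/(\psi_k+1)$. For different $\theta$, these factors differ by a ratio of at most 3. Hence $\iota_t$ changes by at most $\log3$. The Poincaré inequality for Poisson vectors (Boucheron et al., 2013) gives

$$\mathrm{Var}(\iota_t\mid\theta)\le2d\log^23.$$

Now let $\theta$ and $\theta'$ differ in one bit, so that $\sum_k|g_\theta-g_{\theta'}|\le2$. Writing $\mathbb E_\theta$ for the conditional expectation,

$$\mathbb E_\theta\,\iota_t(\theta,\Psi_t)-\mathbb E_{\theta'}\iota_t(\theta',\Psi_t)=\mathbb E_\theta\big[\iota_t(\theta,\Psi_t)-\iota_t(\theta',\Psi_t)\big]+(\mathbb E_\theta-\mathbb E_{\theta'})\,\iota_t(\theta',\Psi_t).$$

The first term is a divergence, and it lies in $[0,4]$ because $|g_\theta-g_{\theta'}|\le2g_{\theta'}$. The two Poisson vectors can be coupled with expected $\ell_1$ distance at most 2, so the second term is at most $2\log3$ in absolute value. By the Efron-Stein inequality, $\mathrm{Var}(\mathbb E[\iota_t\mid\theta])\le Cd$. Adding the two variances proves (c). ∎
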